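# Fine-Grained Complexity of Categorical Clustering with Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In Capacitated Clustering, the input is an $m\times n$ matrix over a finite alphabet $\Sigma$ and integers $k,B,p,q$. The question is whether the columns can be split into $k$ clusters, each of size between $p$ and $q$, with total Hamming distance at most $B$ to their medians. Fomin, Golovach and Purohit [WADS 2021] solved it in time $2^{O(B\log B)}|\Sigma|^B(mn)^{O(1)}$. They asked whether the dependence on $B$ can be improved, and whether there is a polynomial kernel for the parameter $k+B$.

We give such a kernel, and an algorithm with running time
$$2^{O(\sqrt{B(k+\log\alpha)\log|\Sigma|})}\,k^{O(k)}(mn)^{O(1)},\qquad \alpha=\min\{q/p,B\}.$$
Without size constraints, we remove the term $\log\alpha$. For fixed alphabets with at least three letters and $2\le k\le B/\log^2B$, reductions from 3-SAT match both exponents up to a constant factor. For two clusters, the exponents are $\sqrt{B\log B}$ with constraints and $\sqrt B$ without them. When $k$ is unrestricted, we exclude time $2^{o(B)}(mn)^{O(1)}$ assuming only $\mathsf{FPT}\ne\mathsf{W}[1]$, even for binary matrices and clusters of equal size.

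## 1 Introduction

Survey answers, genotypes and database records take their values in a finite set of categories. The natural distance between two such records is the number of attributes on which they differ. When records are grouped to balance a load or to keep them anonymous, the groups must also have suitable sizes. This paper studies what such constraints cost in running time.

We write $d_H(a,b)$ for the Hamming distance between $a,b\in\Sigma^m$, and $[n]$ for $\{1,\dots,n\}$.

> **Capacitated Clustering**
>
> *Input:* An $m\times n$ matrix with columns $a_1,\dots,a_n$ over $\Sigma$, and positive integers $k$, $B$ and $p\le q$.
>
> *Task:* Decide whether some partition $I_1,\dots,I_k$ of $[n]$ with $p\le |I_i|\le q$ and some *medians* $c_1,\dots,c_k\in\Sigma^m$ satisfy $\sum_{i}\sum_{j\in I_i}d_H(c_i,a_j)\le B$.

Dropping the size constraints gives Categorical Clustering. The case $p=q=n/k$ is Equal Clustering. In Balanced Clustering and Factor-Balanced Clustering, the input instead bounds the difference or the ratio of any two cluster sizes.

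Fomin, Golovach and Purohit [14] set out to learn whether size constraints affect the parameterized complexity of clustering. Their $2^{O(B\log B)}|\Sigma|^B(mn)^{O(1)}$ algorithm shows that fixed-parameter tractability is preserved. They left the right dependence on $B$ open, even for Equal Clustering.

**Our results.** The main result is an algorithm that, over a fixed alphabet, is subexponential in $B$ whenever $k=o(B/\log B)$. Throughout, $\sigma=|\Sigma|\ge2$.

**Theorem 1.** *Let $\alpha=\min\{q/p,B\}$. Capacitated Clustering can be solved deterministically in time $2^{O(\sqrt{B(k+\log\alpha)\log\sigma})}k^{O(k)}(mn)^{O(1)}$.*

The factor $k^{O(k)}$ is absorbed when $k\le B/\log^2B$. By trying all values of $p$, the theorem also applies to Balanced and Factor-Balanced Clustering. For unconstrained clustering it gives $\alpha=B$, but there we can do better.

**Theorem 2.** *Categorical Clustering can be solved deterministically in time $2^{O(\sqrt{kB\log\sigma})}k^{O(k)}(mn)^{O(1)}$.*

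For $k\le B$, this improves the bound $2^{O(\sqrt{kB\log(k+B)\log k})}(mn)^{O(1)}$ of Fomin, Golovach and Panolan [13] for binary matrices. Both of our exponents are matched by reductions.

**Theorem 3.** *Given a 3-CNF formula with $N$ clauses and integers $2\le k\le N$ and $1\le\alpha\le N$, one can compute in polynomial time an equivalent instance with $k$ clusters of*

1. *Capacitated Clustering, with $\sigma=3$, $q=\alpha p$ and $B=\Theta(N^2/(k+\log\alpha))$;*
2. *Categorical Clustering, with $\sigma=3$ and $B=\Theta(N^2/k)$;*
3. *Equal Clustering, with $\sigma=2$ and $B=\Theta(N^2/k)$, provided that $k\ge3$.*

Under the Exponential Time Hypothesis (ETH) [18], Theorems 1 and 2 are therefore optimal up to a constant factor in the exponent, for fixed $\sigma\ge3$ and $2\le k\le B/\log^2B$. For fixed $k$, size constraints then raise the complexity from $2^{\Theta(\sqrt B)}$ to $2^{\Theta(\sqrt{B\log B})}$. The difference disappears once $k\ge\log B$.

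We state Theorem 3 as a reduction because ETH should not be taken for granted. A recent preprint [11] announces a subexponential parameterized algorithm for Cluster Editing, which ETH would exclude [16]. Only the optimality of the logarithmic factors needs ETH. Call *weak ETH* the assumption that 3-SAT has no $2^{O(N^{1-\delta})}$ algorithm for any $\delta>0$. It already excludes time $2^{(kB)^{1/2-\delta}}(mn)^{O(1)}$. Section 6 gives an unconditional, combinatorial form of the gap between $\sqrt B$ and $\sqrt{B\log B}$.

The square root is also the right power for two clusters of binary vectors.

**Theorem 4.** *Assume weak ETH for randomized algorithms, and let $\delta>0$. For $k=\sigma=2$, neither Categorical Clustering nor Equal Clustering can be solved in time $2^{B^{1/2-\delta}}(mn)^{O(1)}$. Nor can their minimum cost be $(1+\varepsilon)$-approximated in time $2^{\varepsilon^{-2+\delta}}(mn)^{O(1)}$.*

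Some restriction on $k$ is necessary for subexponential time. This follows from the basic assumption of parameterized complexity alone.

**Theorem 5.** *Unless $\mathsf{FPT}=\mathsf W[1]$, Equal Clustering of binary matrices cannot be solved in time $2^{B/\omega(B)}(mn)^{O(1)}$ for any computable, nondecreasing, unbounded function $\omega$.*

Finally, we answer the question of [14] about kernels for the parameter $k+B$.

**Theorem 6.** *Capacitated Clustering has a kernel with $O(k^2B)$ columns, $O(B(k+B))$ rows and at most $\min\{\sigma,k+B\}$ letters. Unless it solves the instance, it leaves $k$ and $B$ unchanged.*

**High-level overview of the proof of Theorem 1.** As in [13], we describe a large cluster by its median and a small cluster by its columns. Let $\theta$ be the size threshold. Done directly, both descriptions lose logarithmic factors, and size constraints couple the two kinds of clusters.

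For large clusters, we sharpen Marx's hypergraph counting argument [19]. Apart from $O(\log(k+B))$ bits each, their medians can be guessed with $O((B/\theta)\log\sigma)$ bits in total.

For small clusters, guessing all their columns at once is too expensive. We would like to choose these clusters one at a time. However, removing a column can change the best assignment of the others to the large clusters. We show that one of $n^{O(k)}$ fixed assignments is optimal *whichever columns are removed*. Color coding [2] then combines the small clusters, with exponent $\theta(k+\log\alpha)$ in place of $\theta k\log(2\alpha)$.

**Related work.** Feige [10] proved that Categorical Clustering is NP-hard for $k=\sigma=2$. Over unbounded alphabets it is W[1]-hard parameterized by $B$ [15]. Approximation schemes for fixed $k$ appear in [4, 12]. Polynomial kernels were known for Equal Clustering parameterized by $k+B$ [5, 14], and for Balanced Clustering when the allowed size difference is also a parameter [14]. The model for our bounds is the square-root exponent of Fomin et al. [16] for Cluster Editing with few clusters.

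**Organization of the paper.** Section 2 contains notation and the kernel. Sections 3 and 4 prove Theorems 1 and 2. Section 5 proves the lower bounds, and Section 6 gives two further consequences and open problems.

## 2 Preliminaries

### 2.1 Basic notation

See [8] for parameterized complexity. Logarithms are binary, and $\binom L{\le r}=\sum_{i\le r}\binom Li$. For $1\le r\le L$ we use
$$\binom L{\le r}\le(\mathrm eL/r)^r\le \mathrm e^{2\sqrt{rL}},\qquad (k+B)^k\le k^k\mathrm e^{2\sqrt{kB}}.\tag{1}$$

The *cost* of a cluster $I\subseteq[n]$ is $\mathrm{cost}(I)=\min_c\sum_{j\in I}d_H(c,a_j)$. A minimizer is an *optimal median*. It has a most frequent letter of the cluster in every row.

Let $s$ be the number of distinct columns. In a solution, at most $B$ columns differ from their medians, so we may assume $s\le k+B$. After renaming the letters in each row, we may also assume $\sigma\le k+B$. Finally, we assume $B\le mn$ and $kp\le n\le kq$, since otherwise the answer is immediate.

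**Proposition 1** ([14, Lemma 1])**.** *Whether an instance has a solution with given medians $c_1,\dots,c_k$ can be decided in polynomial time.*

**Proposition 2** ([21])**.** *For $1\le g\le n$, one can construct in time $2^{O(g)}n^{O(1)}$ a family of colorings $[n]\to[g]$ such that every $g$-element set receives distinct colors in one of them.*

### 2.2 Kernelization

*Proof of Theorem 6.* Let $z_1,\dots,z_s$ be the distinct columns and $n_1,\dots,n_s$ their multiplicities. A *plan* consists of vectors $c_1,\dots,c_k$ and integers $x_{ji}\ge0$ such that $x_{ji}=0$ when $z_j=c_i$, and $\sum x_{ji}d_H(z_j,c_i)\le B$. It is *realizable* if some clustering with sizes in $[p,q]$ has exactly $x_{ji}$ copies of $z_j$ in $I_i$ whenever $z_j\neq c_i$. We have a yes-instance exactly when some plan is realizable.

Put $o_j=\sum_ix_{ji}$ and $t_i=\sum_jx_{ji}$. The remaining $n_j-o_j$ copies of $z_j$ must go to the clusters with median $z_j$. So a plan is realizable if and only if

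- $t_i\le q$ for all $i$, and $t_i\ge p$ whenever $c_i$ is not a column;
- for all $j$, $\ o_j+\sum_{i:c_i=z_j}\max\{p-t_i,0\}\le n_j\le o_j+\sum_{i:c_i=z_j}(q-t_i)$.

Let $\Lambda_b$ be the set of affine forms $h\xi+e$ and $h\zeta+e$ in the variables $(\xi,\zeta)$, with integers $0\le h\le k$ and $|e|\le b$. The *value* of a form is its value at $(p,q)$. Since $\sum x_{ji}\le B$, realizability depends only on how the values of $\Lambda_B$ compare with one another and with each $n_j$.

If $n_j$ is not a value of $\Lambda_B$, replace it by $\lambda+1$, where $\lambda$ is the largest value below $n_j$. This changes none of these comparisons. Now each $n_j$ is the value of a form $f_j\in\Lambda_{B+1}$.

For every two forms $f,f'\in\Lambda_{B+1}$, impose $f=f'$ if their values are equal, and $f+1\le f'$ if $f$ has the smaller value. This defines a polyhedron $P\subseteq\{1\le\xi\le\zeta\}$ containing $(p,q)$. Its constraints have integer coefficients of absolute value at most $k$, and constant terms $O(B)$. By Cramer's rule, its vertices have coordinates $O(kB)$. Its recession cone is generated by integer vectors $r_1,r_2$, possibly zero, with entries at most $k$.

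Write $(p,q)=v+\mu_1r_1+\mu_2r_2$, where $v$ is in the convex hull of the vertices and $\mu_1,\mu_2\ge0$. Subtracting $\lfloor\mu_1\rfloor r_1+\lfloor\mu_2\rfloor r_2$ gives an integer point of $P$ with coordinates $O(kB)$. We find such a point $(p',q')$ by exhaustive search.

With bounds $p',q'$ and multiplicities $f_j(p',q')\ge1$, the same plans are realizable. If there are now more than $kq'$ columns, we answer no. Otherwise there are $O(k^2B)$ columns.

To reduce the rows, join two distinct columns when their distance is at most $B$. Considering a spanning forest shows that at most $Bs$ rows are nonconstant on some component. Keep these rows, and add $B+1$ copies of the indicator row of each component. A cluster inside a component keeps its cost. A cluster meeting two components costs more than $B$ both before and after the change. ∎

## 3 Subexponential algorithm for Capacitated Clustering

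### 3.1 Technical lemmata

Let $\mathcal E$ be a family of sets. A set $D$ is *$\rho$-covered* if the members of $\mathcal E$ can be given nonnegative weights, of total at most $\rho$, so that every element of $D$ lies in members of total weight at least 1.

Marx [19] counts such sets one hypergraph pattern at a time. We count them all at once, by a pointwise version of the entropy proof of Shearer's lemma [7].

**Lemma 1.** *Let $\mathcal E$ consist of at most $s$ sets of size at most $L$, and let $r,\rho\ge1$. There are at most $\big(2^rs\binom L{\le r}\big)^\rho$ sets of size $r$ that are $\rho$-covered.*

*Proof.* Let $\mathcal F$ be the family of these sets, and assume it is nonempty. Order the ground set, and write each $D\in\mathcal F$ as an increasing sequence $(v_1,\dots,v_r)$. Among the members of $\mathcal F$ that start with $v_1,\dots,v_{i-1}$, let $P_i(D)$ be the fraction that continue with $v_i$. Then $\prod_iP_i(D)=1/|\mathcal F|$.

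Give $v_i$ the mass $\log(1/P_i(D))$. Averaging over the cover, some $E\in\mathcal E$ contains at least a $1/\rho$ fraction of the total mass. For $T=\{i:v_i\in E\}$, this means
$$\prod_{i\notin T}P_i(D)\ge|\mathcal F|^{-(1-1/\rho)}.\tag{2}$$
Label $D$ with the pair $(T,D\cap E)$. There are at most $Q=2^rs\binom L{\le r}$ labels.

Fix a label and generate a sequence from left to right. At positions in $T$, use the elements prescribed by the label. At the other positions, use the next element of a uniformly random member of $\mathcal F$ with the current prefix, stopping if there is none. Each $D$ with this label is generated with probability $\prod_{i\notin T}P_i(D)$. By (2), at most $|\mathcal F|^{1-1/\rho}$ sets have this label. Hence $|\mathcal F|\le Q|\mathcal F|^{1-1/\rho}$. ∎

Consider a cluster $I$ with an optimal median $c$. Put $r=\min_{j\in I}d_H(c,a_j)$ and $\ell=\mathrm{cost}(I)/|I|$. The *width* of $(I,c)$ is $\sqrt{r\ell}$. It lies between $r$ and $\ell$.

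**Lemma 2.** *Given $x\ge0$, one can list $\sigma^{O(x)}(k+B)^{O(k)}$ sequences of vectors with the following property. If $h\le k$ clusters with optimal medians $c_1,\dots,c_h$ have total width at most $x$, then $(c_1,\dots,c_h)$ is listed. The running time is $\sigma^{O(x)}(k+B)^{O(k)}(mn)^{O(1)}$.*

*Proof.* For an integer $y\ge0$, we first list the medians of all pairs $(I,c)$ of width at most $y$. Guess a column $z$ of $I$ nearest to $c$, and its distance $r\le y$. If $r=0$, then $c=z$.

Otherwise, let $D$ be the set of $r$ rows where $c$ differs from $z$. Let $E_j$ be the set of rows where $a_j$ differs from $z$. Put $L=\lfloor8y^2/r\rfloor\ge r$, and let $\mathcal E$ consist of the distinct sets $E_j$, $j\in[n]$, of size at most $L$.

In a row $v\in D$, the letter $c[v]$ is at least as frequent in $I$ as $z[v]$. Thus $v\in E_j$ for at least half of the $j\in I$. The average of $|E_j|$ over $I$ is at most $r+\ell\le2y^2/r$, so at most a quarter of these sets have size above $L$. Giving weight $4/|I|$ to each of the others shows that $D$ is 4-covered.

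The 4-covered sets are closed under taking subsets, and a linear program recognizes them. We can therefore list those of size at most $r$ by adding one row at a time. By Lemma 1 and (1), there are $s^42^{O(y)}$ of them. For each set of size $r$, try all $\sigma^r$ choices of letters in its rows. Over all guesses, this gives a list $\mathcal M(y)$ of size $s^5\sigma^{O(y)}$.

Finally, output $\mathcal M(y_1)\times\dots\times\mathcal M(y_h)$ for all $h\le k$ and all nonnegative integers $y_i$ with $\sum y_i\le x+k$. There are $2^{O(x+k)}$ such choices, and $s,\sigma\le k+B$. ∎

The next lemma separates the large clusters from the small ones. It builds on the acyclicity argument of [14], and on the classical description of size-constrained assignments by prices [3]. What matters is that the family does not depend on $Y$.

**Lemma 3.** *Given $c_1,\dots,c_h$, one can compute in time $(2hn)^h(hmn)^{O(1)}$ a family $\Phi$ of maps $[n]\to[h]$ with the following property. For every $Y\subseteq[n]$ and every surjection $\psi:Y\to[h]$, some $\varphi\in\Phi$ satisfies $|\varphi^{-1}(i)\cap Y|=|\psi^{-1}(i)|$ for all $i$, and*
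$$\sum_{j\in Y}d_H(a_j,c_{\varphi(j)})\le\sum_{j\in Y}d_H(a_j,c_{\psi(j)}).$$

*Proof.* Put $w(j,i)=d_H(a_j,c_i)+2^{-(jh+i)}$. The added terms are distinct powers of two whose sum is less than 1. For a price vector $\pi\in\mathbb R^h$, call $(j,i)$ *tight* if $i$ minimizes $w(j,i)-\pi_i$.

The tight pairs form a forest between $[n]$ and $[h]$. Indeed, the prices cancel around a cycle, so its two perfect matchings would have the same $w$-weight. But these weights have different fractional parts. There are thus at most $n+h-1$ tight pairs, and every $j$ lies in at least one. The number of maps $[n]\to[h]$ using only tight pairs is $\prod_j\deg j\le\prod_j2^{\deg j-1}\le2^{h-1}$.

Consider the following price vectors. For each $i\ne1$, choose a parent $i'$ and a column $j$, so that the parents define a tree rooted at 1. Set $\pi_1=0$ and $\pi_i=\pi_{i'}+w(j,i)-w(j,i')$. There are at most $(hn)^{h-1}$ such vectors. Let $\Phi$ consist of the maps that use only tight pairs for one of them.

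Given $\psi$, replace it by a map on $Y$ with the same class sizes and minimum $w$-weight. This does not increase its Hamming cost. In the complete digraph on $[h]$, give the arc $(i',i)$ the length
$$\min\{w(j,i)-w(j,i'):\psi(j)=i'\}.$$
There is no negative cycle, since moving one column along each of its arcs would improve $\psi$. Let $\pi_i$ be the distance from 1 to $i$. A shortest-path tree shows that $\pi$ is one of our price vectors. The inequalities $\pi_i\le\pi_{\psi(j)}+w(j,i)-w(j,\psi(j))$ say that every pair $(j,\psi(j))$ is tight. Extending $\psi$ to $[n]$ by tight pairs gives $\varphi$. ∎

### 3.2 Algorithm

*Proof of Theorem 1.* If $p>B$, every median of a solution is a column. We then try all $s^k$ sequences of medians using Proposition 1. So assume $p\le B$, and put
$$K=k+\log\alpha,\qquad\theta=\Big\lceil\sqrt{(B\log\sigma)/K}\Big\rceil.$$
If $q/p\le B$, then $n\le kq\le kB^2$. If $q/p>B$, we apply Theorem 6 and keep $K=k+\log B$. In both cases $n=(k+B)^{O(1)}$.

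Call a cluster *small* if it has at most $\theta$ columns, and *large* otherwise. Let $\mathcal S$ be the family of sets $I\subseteq[n]$ with $p\le|I|\le\min\{q,\theta\}$. We claim that
$$|\mathcal S|\le 2^{O(\theta K)}.\tag{3}$$
In the first case, $\mathcal S$ is empty unless $p\le\theta$. Then $n\le k\alpha\theta$, and (1) gives $|\mathcal S|\le(\mathrm ek\alpha)^\theta$. In the second case, $|\mathcal S|\le(n+1)^\theta$ and $\log(n+1)=O(K)$.

The algorithm tries all choices of

1. the number $h\le k$ of large clusters, and their medians $(c_1,\dots,c_h)$ from Lemma 2 with $x=B/\theta$;
2. a map $\varphi$ from Lemma 3;
3. the number $g\le\min\{n,k\theta\}$ of columns in small clusters, and a coloring $\chi:[n]\to[g]$ from Proposition 2.

For $I\subseteq[n]$, define
$$v(I)=\big(|I\cap\varphi^{-1}(i)|\big)_{i\in[h]},\qquad W(I)=\sum_{j\in I}d_H(a_j,c_{\varphi(j)}).$$
If $h=0$, we omit $\varphi$, require $g=n$, and take $v(I)$ empty and $W(I)=0$. If $g=0$, we omit $\chi$ and require $h=k$.

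For $0\le e\le k-h$, $C\subseteq[g]$ and $u\in\{0,\dots,n\}^h$, consider collections of $e$ members of $\mathcal S$ that together use each color of $C$ exactly once, use no other color, and satisfy $\sum v(I)=u$. Let $T(e,C,u)$ be the minimum of $\sum(\mathrm{cost}(I)-W(I))$ over these collections. For $e=0$, the only finite entry is $T(0,\emptyset,0)=0$. For $e\ge1$,
$$T(e,C,u)=\min_I\big\{T(e-1,\,C\setminus\chi(I),\,u-v(I))+\mathrm{cost}(I)-W(I)\big\},$$
where $I\in\mathcal S$ has distinct colors, all in $C$, and $v(I)\le u$.

We accept if, for some $u$, all entries of $v([n])-u$ lie in $[p,q]$ and
$$W([n])+T(k-h,[g],u)\le B.\tag{4}$$

*Correctness.* If we accept, the chosen members of $\mathcal S$ are disjoint because their colors are. Assign all other columns according to $\varphi$. This gives $k$ clusters of permitted sizes, with cost at most the left side of (4).

Conversely, take a solution with optimal medians. A large cluster $I$ has width at most $\mathrm{cost}(I)/\theta$, so step 1 finds the medians of the large clusters. Let $Y$ be the union of these clusters. Lemma 3 gives a map $\varphi$ that assigns $Y$ with the same cluster sizes and at no greater cost. Step 3 finds a coloring that is bijective on $[n]\setminus Y$. The small clusters of the solution then witness acceptance.

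*Running time.* Steps 1 and 2 have $\sigma^{O(B/\theta)}(k+B)^{O(k)}$ outcomes. The number of colorings and the size of the table are both $2^{O(k\theta)}(k+B)^{O(k)}$. By (3), the total time is
$$2^{O((B/\theta)\log\sigma+\theta K)}(k+B)^{O(k)}(mn)^{O(1)}.$$
The exponent is $O(\sqrt{BK\log\sigma}+K)$, and $2^K\le2^kB$. The theorem follows from (1). ∎

## 4 Clustering without size constraints

Without constraints, every column goes to a nearest median. A column far from its own median is then far from all medians, and such columns are rare. This removes the term $\log\alpha$.

*Proof of Theorem 2.* Splitting a cluster never increases the cost, so we may look for at most $k$ clusters. Take such a clustering $I_1,\dots,I_{k'}$ of minimum cost, with optimal medians $c_i$, and suppose its cost is at most $B$. By minimality, every column is in the cluster of a nearest median.

Let $z_i$ be a column of $I_i$ nearest to $c_i$, and let $r_i=d_H(z_i,c_i)$. Guess $k'$ and all pairs $(z_i,r_i)$, in $(k+B)^{O(k)}$ ways. Define $g(j)=\min_i(d_H(a_j,z_i)+r_i)$. For $j\in I_i$,
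$$r_i\le d_H(a_j,c_i)\le g(j)\le d_H(a_j,c_i)+2r_i\le3d_H(a_j,c_i).\tag{5}$$
The second inequality holds because $c_i$ is a nearest median. We discard every guess with $\sum_jg(j)>3B$.

Put $\tau=\log\sigma$, and call $I_i$ *dense* if $|I_i|\ge\tau r_i$. A dense cluster has width at most $\sqrt{\mathrm{cost}(I_i)/\tau}$. By Cauchy–Schwarz, these widths sum to at most $\sqrt{kB/\tau}$. Lemma 2 therefore lists $2^{O(\sqrt{kB\tau})}(k+B)^{O(k)}$ candidates for the sequence of their medians.

Let $\mathcal X$ be the family of sets $X\subseteq\{j:g(j)>0\}$ with $\sum_{j\in X}1/g(j)\le\tau k$. By (5), the union of the clusters that are not dense belongs to $\mathcal X$. For $\lambda>0$, the inequality $\mathrm e^{-x}\le1/x$ gives
$$\sum_{X\in\mathcal X}3^{|X|}\le \mathrm e^{\lambda\tau k}\prod_{j:g(j)>0}\big(1+3\mathrm e^{-\lambda/g(j)}\big)\le\exp(\lambda\tau k+9B/\lambda).$$
With $\lambda=3\sqrt{B/(\tau k)}$, the right side is $\exp(6\sqrt{kB\tau})$. The family $\mathcal X$ is closed under taking subsets, so it can be listed in polynomial time per member.

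For each listed sequence of $h$ medians and each $X\in\mathcal X$, send the columns outside $X$ to their nearest medians. If $h=0$, require $X=[n]$. Partition $X$ optimally into at most $k-h$ clusters, by dynamic programming over subsets in time $3^{|X|}(mn)^{O(1)}$. Every result is a valid clustering, and the correct guesses give cost at most $B$. The running time follows from (1). ∎

## 5 Hardness of clustering

We start from the following standard reductions. Part (c) uses the quasilinear PCP theorem.

**Proposition 3** ([1, 9, 22])**.** *There are constants $\Delta\ge2$ and $0<\gamma\le1$ such that a 3-CNF formula with $N$ clauses can be transformed in polynomial time into each of the following:*

*(a) an equivalent formula with between $N$ and $O(N)$ clauses of size at most three, in which every variable occurs in at most three clauses;*

*(b) an equivalent instance of Max-Cut, or of Independent Set, with $\Theta(N)$ vertices and maximum degree at most $\Delta$;*

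*(c) a number $\kappa$ and a graph with $\nu\le N(\log N)^{O(1)}$ vertices and maximum degree at most $\Delta$, whose maximum cut is at least $\kappa$ if the formula is satisfiable and at most $\kappa-\gamma\nu$ otherwise.*

We assume throughout that $N$ and $\nu$ are sufficiently large.

### 5.1 Dependence on the number of clusters

**Lemma 4.** *Given a 3-CNF formula with $N$ clauses and $2\le k\le N$, one can compute in polynomial time a matrix over $\{0,1,*\}$ and $B=\Theta(N^2/k)$ with the following property. If the formula is satisfiable, some $k$-clustering with equal sizes has cost at most $B$. Otherwise, every $k$-clustering costs more than $B$.*

*Proof.* Take the Max-Cut instance from Proposition 3(b). It asks whether some cut leaves at most $u$ edges uncut. For each edge $f=vv'$, write the Boolean equations $x_v\oplus y_f=0$ and $x_{v'}\oplus y_f=1$. The question becomes whether some assignment violates at most $u$ of these $M$ equations.

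After adding unused variables, split the $x$-variables into $\lceil k/2\rceil$ blocks and the $y$-variables into $\lfloor k/2\rfloor$ blocks, all of the same size $d=\Theta(N/k)$. Every equation involves two different blocks. Let $e_i\le\Delta d$ be the number of equations involving block $i$.

The matrix has one row for each variable, and $3d$ *label rows* for each block. Every column *belongs* to one or two blocks and has 1 in their label rows. All unspecified entries are $*$. Put $A=10\Delta d$. There are three kinds of columns.

- Block $i$ has two *types* of *anchors*, with $A$ copies of each. One type has 0 in all variable rows of the block, and the other has 1.
- Block $i$ has $\Delta d-e_i$ *fillers*, with no further entries.
- Each equation has two *tests*, which belong to both of its blocks. In the rows of its two variables, they contain the two assignments that violate it.

A vector is *canonical* for block $i$ if it has 1 in the label rows of the block, Boolean values in its variable rows, and $*$ elsewhere. One canonical median for each block encodes an assignment.

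For such medians, every column is nearest to the median of one of its own blocks. The anchors of a block pay $Ad$ in total, and a filler pays $d$. A test pays $4d$ if it agrees with the assignment on at least one variable, and $4d+1$ otherwise. So the two tests of an equation pay $8d$ if it is satisfied, and $8d+1$ if not. In both cases, this is attained by sending one test to each of the two blocks. All clusters then have size $2A+\Delta d$.

The total cost is $11\Delta kd^2+6dM$ plus the number of violated equations. We set $B=11\Delta kd^2+6dM+u=\Theta(N^2/k)$. It remains to show that canonical medians are optimal even without size constraints.

Take any $k$ medians, and send each column to a nearest one, keeping identical columns together. Some clusters may be empty. Call a filler *cheap* if it pays less than $d$, and a test *cheap* if it pays at most $4d$.

A cheap column with $b$ blocks is within distance $2db$ of its median. Two columns with $b$ and $b'$ blocks, none of them shared, are at distance at least $3d(b+b')$. Hence any two cheap columns in a cluster share a block. At most $2\Delta d$ fillers and tests belong to each block, so a cluster has at most $4\Delta d<A$ cheap columns.

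Call a cluster *proper* if its anchors are exactly those of one block. Suppose $e$ clusters are improper. They contain the $2e$ anchor types of the remaining $e$ blocks. Consider an improper cluster with $g\ge2$ types, of which $g_i\le2$ come from block $i$. In the label rows, its anchors pay at least
$$3dA\sum_i\min\{g_i,g-g_i\}\ge3dA(g-1).$$
Indeed, the sum is $g$ unless the nonzero $g_i$ are 2 and 1, when it is 2. The bound $3dA(g-1)$ also holds trivially for $g\le1$. So the anchors of the improper clusters pay at least $3dAe$ in total.

In each proper cluster, replace the median by an optimal median of its anchors and cheap columns. This vector is canonical, because there are fewer than $A$ cheap columns. The total cost of these anchors and cheap columns does not increase.

Give the other $e$ blocks arbitrary canonical medians, and send every remaining column to the median of one of its blocks. Fillers and tests that were not cheap pay no more than before. The anchors of improper clusters save at least $2dAe=20\Delta d^2e$. The cheap columns of these clusters lose at most $e\cdot4\Delta d\cdot5d$. Thus the total cost does not increase. ∎

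**Lemma 5.** *Given a 3-CNF formula with $N$ clauses and $3\le k\le N$, one can compute in polynomial time an equivalent binary instance of Equal Clustering with $k$ clusters and $B=\Theta(N^2/k)$.*

*Proof.* Take the Independent Set instance from Proposition 3(b), and subdivide every edge twice. This raises the independence number by the original number of edges, and gives a graph with an explicit 3-coloring. Let $V$ be its vertex set and $\kappa\le|V|$ the new target. Split $V$ into independent sets $V_1,\dots,V_k$, possibly empty, of size at most $d=\Theta(N/k)$. Put $t=\Delta d+1$.

Create one column for each edge and $t+1$ anchors for each $i\in[k]$. Add zero columns until there are $2tk$ columns. Each vertex $v\in V_i$ gives a row with exactly $t+1$ ones. They are in the columns of the edges at $v$, and in $t+1-\deg v$ anchors of $i$.

With clusters of size $2t$, a row costs $t-1$ if all its ones lie in one cluster, and $t+1$ otherwise. The supports of adjacent vertices intersect, and their union has size $2t+1$. Hence the rows of cost $t-1$ form an independent set.

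Conversely, let $Z$ be independent. Put the anchors of $i$ and the edges at $Z\cap V_i$ in cluster $i$. These sets are disjoint and have at most $2t$ columns each, so they extend to an equal clustering. In it, every row of $Z$ costs $t-1$. We take $B=(t+1)|V|-2\kappa$. ∎

### 5.2 Dependence on the size constraints

**Lemma 6.** *Let a formula have $N$ clauses of size at most three, with every variable in at most three clauses. Let $2\le k\le N$, $1\le w\le\frac16\log N$ and $8^w\le\alpha\le N$ be integers. One can compute in polynomial time an equivalent instance of Capacitated Clustering over $\{0,1,*\}$ with $k$ clusters, $q=\alpha p$ and $B=\Theta(N^2/w)$.*

*Proof.* Split the clauses into $t=\lceil N/w\rceil$ groups of at most $w$ clauses. The *scope* of a group is its set of variables, padded with fresh variables to size exactly $3w$. The rows are the $m$ variables that occur in scopes, so $wt\le m\le3wt$. Put $p=7t$ and $q=\alpha p$. The columns are

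- $3t$ all-zero and $3t$ all-one *anchors*;
- a *choice* for each group and each assignment of its scope that satisfies the group, with $*$ outside the scope;
- all-$*$ columns, until $n=p+(k-1)q$.

In each row, at most $3\cdot8^w\le t$ choices have a Boolean entry.

Let $W$ be the number of Boolean entries of the matrix. This is the cost when all medians are all-$*$, and $6tm\le W\le7tm$. Set $B=W-2tm-6wt$. Since $m>6w$, we have $B=\Theta(tm)=\Theta(N^2/w)$.

The *gain* of a cluster in a row is $\max\{0,\#0-\#{*},\#1-\#{*}\}$, where $\#$ counts the entries of the cluster in that row. The cost of a clustering is $W$ minus its total gain.

Given a satisfying assignment, form a cluster from all anchors and the $t$ choices that agree with it. This cluster has size $p$ and gain $2tm+6wt$. Split the other columns arbitrarily into clusters of size $q$. The cost is at most $B$.

Conversely, take a solution. A row has at most $7t$ Boolean entries, and at most $4t$ of each value. So a cluster with at least $11t$ columns has no gain. Since $\sum_i(q-|I_i|)=q-7t$ and $q\ge56t$, at most one cluster has fewer than $11t$ columns. Hence a single cluster $I$ has gain at least $2tm+6wt$.

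Let $u$ be the number of its columns that are not anchors. Then $u\ge p-6t=t$. Let $c\in\{0,1\}^m$ contain a most frequent Boolean value of $I$ in every row. For a row $v$, let $y_v\le2t$ count the choices in $I$ with a Boolean entry at $v$, where entries equal to $c[v]$ count twice. The gain in this row is at most $\max\{0,3t-u+y_v\}$.

If $u>3t$, the total gain is less than $2tm$, a contradiction. So $u\le3t$, and the gain is at most
$$(3t-u)m+\sum_vy_v\le(3t-u)m+6wu\le2tm+6wt.$$
Equality forces $u=t$, and forces all these $t$ columns to be choices that agree with $c$ on their scopes. Two choices of the same group disagree. Thus every group is represented, and $c$ satisfies the formula. ∎

*Proof of Theorem 3.* Parts 2 and 3 follow from Lemmas 4 and 5. For part 1, put $w=\lfloor\frac16\log\alpha\rfloor$. If $w\le k$, then $k+\log\alpha=\Theta(k)$, and we use Lemma 4 with $p=n/k$ and $q=\alpha p$. Otherwise $k+\log\alpha=\Theta(w)$, and we use Proposition 3(a) and Lemma 6. ∎

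### 5.3 Two clusters of binary vectors

A binary matrix has no neutral letter $*$. Feige [10] deals with this using Hadamard codes, at a polynomial loss in size. We instead encode the graph in the correlations of random columns. The idea of transferring hardness by a random embedding of $\ell_2$ is also used for matrix norms in [6].

*Proof of Theorem 4.* Take the graph $(V,E)$ and the number $\kappa$ from Proposition 3(c). Partition $E$ into $h=2\Delta$ matchings. Fix a power of two $\eta\le\gamma/(4h)$.

For a matching $\mu$, sample $a\in\{\pm1\}^V$ as follows. Every entry is uniform, and $\mathbb E[a_ua_v]=-\eta$ for $uv\in\mu$. The matched pairs and the unmatched entries are mutually independent. Take $R=C\nu$ independent samples for each matching, where $C$ is a large constant. The matrix has the columns $a$ and $-a$ for every sample. Put $F(y)=\sum_a|\langle a,y\rangle|$, where the sum is over the $hR$ samples.

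For medians $c_1,c_2\in\{\pm1\}^V$, let $y=(c_1-c_2)/2$. Since $d_H(c,a)=(\nu-\langle c,a\rangle)/2$, the columns $a$ and $-a$ together pay $\nu-|\langle a,y\rangle|$ at their nearest medians. The convex function $F$ attains its maximum over $[-1,1]^V$ at a sign vector. Hence the minimum cost is
$$hR\nu-\max_{y\in\{\pm1\}^V}F(y).\tag{6}$$
It is attained with $c_2=-c_1$ and with $a$ and $-a$ in different clusters. So it is also the minimum cost with equal sizes.

Fix $y\in\{\pm1\}^V$. For a sample from $\mu$, the product $\langle a,y\rangle$ is a sum of independent centered terms of absolute value at most 2. Its variance is $\nu(1+\eta x_\mu)$, where $x_\mu=-\frac2\nu\sum_{uv\in\mu}y_uy_v\in[-1,1]$.

By the mean central limit theorem [17], a sum $S$ of independent centered variables $X_i$, with total variance $Z$, satisfies
$$\Big|\mathbb E|S|-\sqrt{2Z/\pi}\Big|\le\frac1Z\sum_i\mathbb E|X_i|^3.$$
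Here the right side is at most 2. Let $\mathrm{cut}(y)$ be the size of the cut defined by $y$, and put
$$U=R\sqrt{2\nu/\pi},\qquad G(y)=h+\frac\eta2\sum_\mu x_\mu=h+\frac\eta\nu\big(2\,\mathrm{cut}(y)-|E|\big).$$
Using $|\sqrt{1+x}-1-x/2|\le x^2$ for $|x|\le1$, we obtain
$$|\mathbb EF(y)/U-G(y)|\le h\eta^2+o(1)\le\eta\gamma/4+o(1).$$

The value $F(y)$ depends on at most $hR\nu$ independent variables, and changing one changes it by at most 4. McDiarmid's inequality [20] gives
$$\Pr\big[|F(y)-\mathbb EF(y)|\ge\eta\gamma U/4\big]\le2\exp\Big(-\frac{2(\eta\gamma U/4)^2}{16hR\nu}\Big)\le4^{-\nu}$$
for large $C$. So, with probability at least $1-2^{-\nu}$, every sign vector satisfies $|F(y)/U-G(y)|\le\frac34\eta\gamma$.

The bounds on $\max G$ in the satisfiable and unsatisfiable cases differ by $2\eta\gamma$. The corresponding bounds on (6) therefore differ by at least $\eta\gamma U/2=\Omega(\nu^{3/2})$, and both are $O(\nu^2)$. The two cases are distinguished by an exact algorithm with a budget $B=O(\nu^2)$ between these bounds. They are also distinguished by a $(1+\varepsilon)$-approximation with a suitable $\varepsilon=\Theta(\nu^{-1/2})$. Either running time in the theorem would thus solve 3-SAT in randomized time $2^{O(N^{1-\delta'})}$ for some $\delta'>0$. ∎

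### 5.4 An unrestricted number of clusters

*Proof of Theorem 5.* We reduce from Multicolored Clique, which is W[1]-hard [8]. Let the graph have $\nu$ vertices and $\kappa$ colors. By adding universal vertices of new colors, we may assume that 4 divides $\kappa$. A *class* is a pair of colors, and each edge belongs to the class given by its ends. The number of classes $t=\binom\kappa2$ is even.

Give the vertices distinct binary names of length $\lceil\log\nu\rceil$. We define a vector for each edge. Create a row for every color $i$, every two classes containing $i$, and every position in the names. In this row, an edge of either class has the corresponding bit of its end of color $i$. The edges of $t/2-1$ of the other classes have 0, and all remaining edges have 1. Add the complement of every row as well.

There are $L=O(\kappa^3\log\nu)$ rows, and every vector has $L/2$ ones. For $t$ edges, one from each class, a row costs $t/2-1$ if its two name bits agree, and $t/2$ otherwise. So these edges cost at least $L(t/2-1)$, with equality exactly when they form a clique.

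Take $t$ copies of each edge vector as columns. To each class, add $t-1$ *sockets*, each consisting of $t-1$ zero columns. Every class now has $1\bmod t$ columns. Let $p=q=t$, $k=n/t$ and
$$b=L(t/2-1)+t(t-1)L/2.$$
For each of the $t^2$ classes and sockets, append $b+1$ copies of its indicator row. Set $B=t^2(b+1)+b=O(\kappa^{11}\log\nu)$.

Given a clique, form one cluster from one copy of each of its edges. The other $t-1$ copies of such an edge complete the sockets of its class. The copies of every other edge form their own cluster. The cost is $B$.

Conversely, take a solution. The indicator row of a set $S$ costs $\sum_I\min\{|I\cap S|,t-|I\cap S|\}$. This is at least 1, because $t$ does not divide $|S|$. The budget forces equality for every class and socket. So exactly one cluster meets both $S$ and its complement, and it contains $|S|\bmod t$ columns of $S$.

It follows that every socket lies in a single cluster, together with one edge column. This cluster costs $L/2$ in the first $L$ rows. Also, every class has exactly one column in a cluster that meets several classes. These $t$ columns form a single cluster, which consists of one edge from each class. Its cost in the first $L$ rows is at most $L(t/2-1)$, so these edges form a clique.

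The instance has size $\nu^{O(1)}$. If $\omega(B)\ge\kappa^{11}$, then $2^{B/\omega(B)}=\nu^{O(1)}$. Otherwise, $B$ is bounded by a computable function of $\kappa$. The assumed algorithm would therefore put Multicolored Clique in $\mathsf{FPT}$. ∎

## 6 Conclusion

We gave subexponential algorithms for clustering with and without size constraints, together with matching reductions. The results also settle the question of [14] about kernels for the two balanced variants.

**Corollary 1.** *Balanced Clustering and Factor-Balanced Clustering have polynomial kernels parameterized by $k+B$.*

*Proof.* We use a standard compression argument. If $\log n\ge(k+B)^2$, Theorem 1 solves the instance in polynomial time. Otherwise, reduce the alphabet and the rows as in Theorem 6, and write the multiplicities in binary. Cap the allowed difference at $n$, or round the allowed ratio down to the nearest fraction with numerator and denominator at most $n$.

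This encoding has $(k+B)^{O(1)}$ bits. The encoded problem is in NP, since a certificate gives the number of copies of each distinct column in each cluster. Both original problems are NP-complete [14], so the encoded instance reduces back to them in polynomial time. ∎

The gap between $\sqrt B$ and $\sqrt{B\log B}$ can also be seen without any hypothesis. Let $k=2$ and $\sigma=3$. Call a pair of vectors *rigid* if they are the unique optimal medians of the two clusters of some minimum-cost clustering.

**Corollary 2.** *Among instances of minimum cost at most $B$, those without size constraints have $2^{O(\sqrt B)}$ rigid pairs. Those with size constraints can have $2^{\Omega(\sqrt{B\log B})}$.*

*Proof.* The proof of Theorem 2 applies to every minimum-cost clustering. It determines a rigid pair from a listed sequence, a set $X\in\mathcal X$ and a bipartition of $X$. This gives the upper bound.

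For the lower bound, apply Lemma 6 with $w=\lfloor\frac16\log N\rfloor$ to $N$ clauses on disjoint triples of variables. The minimum cost is $\Theta(N^2/\log N)$. Each of the at least $7^N$ satisfying assignments forms a rigid pair with the all-$*$ vector. ∎

Three questions remain open. Can the factor $k^{O(k)}$ be removed from Theorems 1 and 2? Does Theorem 3(1) hold for binary matrices? Is the factor $\sqrt{\log\sigma}$ in the exponents necessary?
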